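\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\DR}{\operatorname{DR}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Private Tracking Pays for the Comparator's Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private prediction from $N$ experts when the benchmark is the best sequence in a class $\cC\subseteq[N]^T$ of size $e^d$. A non-private online learner achieves regret $O(\sqrt{dT})$, and a private offline learner achieves $O(d/\eps)$. For static comparators and oblivious adversaries, these two costs are now known to add, up to factors polylogarithmic in $NT$. We show that for dynamic comparators this principle fails by polynomial factors. For every fixed $\mu\in(1/2,1)$ there is a class with $d=T^{\mu}$ and $\ln N=\polylog T$ on which every $1$-differentially private learner has \emph{linear} regret against an oblivious adversary. Under approximate privacy the same class forces regret $\tilde\Omega(\min\{T,\sqrt{dT}/\eps\})$, a multiplicative price previously associated with adaptive adversaries. The proof uses the local decodability of Reed--Muller codes. We then identify the missing parameter, which is the memory $m$ needed to generate the comparators. With at least quasi-polynomially many experts, the worst-case regret under pure privacy is $\min\{T,\sqrt{dT}+dm/\eps\}$, up to logarithms and an arbitrarily small power of $m$. Under approximate privacy the last term becomes $d\sqrt m/\eps$, provided $dm\le T$.
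\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner picks an expert $J_t\in[N]$ in each of $T$ rounds and then sees a loss vector $\ell_t\in[0,1]^N$~\cite{CL06}. When the environment changes over time, the natural benchmark is a sequence of experts. Given a class $\cC\subseteq[N]^T$ of such sequences, the dynamic regret is
\[
\sum_{t=1}^T\ell_t(J_t)-\min_{j_{1:T}\in\cC}\sum_{t=1}^T\ell_t(j_t).
\]
The class expresses what kind of change we expect: occasional switches, seasonal patterns, or responses to a public schedule. Without privacy, one argument covers all of these. Treat each sequence as a meta-expert and run multiplicative weights. The regret is $O(\sqrt{dT})$, where $d=\ln|\cC|$ is the description length of a comparator.

Asi, Raman and Saha~\cite{ARS25} began the study of dynamic regret under differential privacy, for sequences with at most $S$ switches. For oblivious adversaries they used the same reduction to meta-experts. They also showed that adaptive adversaries are strictly stronger, forcing linear regret once $\eps$ falls below roughly $\sqrt{S/T}$. More recently, Asi et al.~\cite{AFKKST26} obtained static regret $(\sqrt T+1/\eps)\polylog(NT)$ against oblivious adversaries.

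The reduction applies to every class, and the exponential mechanism~\cite{MT07} finds a comparator offline with expected excess loss $2d/\eps$. These facts suggest a private version of the non-private principle:
\begin{equation}\label{eq:hope}
\text{does every class admit private regret }\Big(\sqrt{dT}+\frac d\eps\Big)\polylog(NT)\text{ against oblivious adversaries?}
\end{equation}
Static results do not decide this. Their logarithmic factors turn into powers of $d$ under the reduction. A static lower bound does not transfer either: a static learner publishes a whole meta-expert, whereas our learner publishes only $\log_2 N$ bits of it per round.

We answer~\eqref{eq:hope} in the negative and determine what replaces it.

\subsection{Our Contributions}

We say that a class has memory $m$ if its sequences are generated by a layered graph of width at most $e^m$ (Definition~\ref{def:class}). Switching sequences have memory $O(\ln(NT))$, and every class has memory at most $d$.

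\paragraph{Description length does not control the price of privacy.}
For $d=T^\mu$ with any $\mu\in(1/2,1)$, we construct a class with $\ln N=\polylog T$ on which pure privacy forces regret $\Omega(T)$, even at $\eps=1$ (Corollary~\ref{cor:sep}). Here both $\sqrt{dT}$ and $d/\eps$ are polynomially smaller than $T$. Under approximate privacy the regret is $\tilde\Omega(\min\{T,\sqrt{dT}/\eps\})$. Thus an \emph{oblivious} adversary makes learning impossible at $\eps\approx\sqrt{d/T}$, the counterpart of the adaptive threshold in~\cite{ARS25}. To our knowledge, no earlier oblivious lower bound exceeded~\eqref{eq:hope}.

\paragraph{A connection to locally decodable codes.}
The comparator holds a large table, and each round reads a few cells. The adversary reveals a message one symbol at a time, and rewards only plays that locally decode to the current symbol. In hindsight, a single table encodes the whole message. An online learner must instead replace most of its table after every symbol, and each replacement uses the same private data.

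\paragraph{Memory determines the price.}
We give an algorithm whose privacy term is $dm/\eps$ under pure privacy and $d\sqrt m/\eps$ under approximate privacy, up to logarithms (Theorem~\ref{thm:upper}). The lower bound nearly matches it for all $m\le d$ in the first case, and for $dm\le T$ in the second (Corollary~\ref{cor:minimax}).

\begin{table}[t]
\centering
\caption{Worst-case regret against oblivious adversaries over classes of description length $d$ and memory $m$. Each entry is capped at $T$. Logarithms of $T$ and $1/\delta$, and an arbitrarily small power of $m$, are suppressed. The lower bounds need only $\ln N=\polylog m$.}
\vspace{5pt}
\begin{tabular}{|c|c|c|}
\hline
&\textbf{Upper Bound}&\textbf{Lower Bound}\\\hline
\textbf{Pure}&$\sqrt{dT}+dm/\eps$&$\sqrt{dT}+dm/\eps$\\\hline
\textbf{Approximate}&$\sqrt{dT}+d\sqrt m/\eps$&$\sqrt{dT}+\min\{d\sqrt m,\sqrt{dT}\}/\eps$\\\hline
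\end{tabular}
\end{table}

\subsection{Related Works}

\noindent\textbf{Private Prediction from Experts.}
Agarwal and Singh~\cite{AS17} obtained an additive privacy cost that is polynomial in $N$. Lazy algorithms traded this for a polynomial dependence on $T$~\cite{AFKT23,AKLT24}, which led to the dynamic bound $\tilde O(\sqrt{ST}+ST^{1/3}/\eps^{2/3})$ of~\cite{ARS25}. The static algorithm of~\cite{AFKKST26} has neither dependence. On $T^{O(d)}$ experts it gives $\tilde O(d^2\sqrt T+d^5/\eps)$. Our upper bound shares its central ideas: keep a small pool, admit rising experts at random thresholds, and let their continued rise pay for later admissions. We use a pool of constant size and a sliding window of phases, which yield the exponents needed to match our lower bound. The same exponents appear in upper bounds for the realizable static problem~\cite{AFKT23r,LY26}.

\medskip\noindent\textbf{Lower Bounds.}
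Fingerprinting~\cite{BUV14} underlies the lower bound for adaptive adversaries in~\cite{AFKT23}. Lemma~\ref{lem:select} adapts the Beta-prior argument of Steinke and Ullman for top-$k$ selection~\cite{SU17}, together with their use of repeated rows~\cite{SU16}. Jain et al.~\cite{JRSS23} prove lower bounds for continual release by making one dataset answer many questions. Asi et al.~\cite{AFKKST26} use repeated halving to force $\Omega(\ln N)$ distinct experts. Our new ingredient forces each table cell to take a number of distinct contents superpolynomial in $\ln N$. It rests on the classical decoding of polynomials along lines~\cite{BF90,KT00}.

\medskip\noindent\textbf{Non-private Structured Comparators.}
Tracking goes back to Herbster and Warmuth~\cite{HW98}. Comparators generated by Markov chains and automata are studied in~\cite{V99,KR13,MY18}. Our hard class is a higher-arity form of online local learning~\cite{C14}.

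\section{Preliminaries}

Throughout, $N,T\ge2$, $\eps\in(0,1]$ and $\delta\in[0,1/3]$. We write
\[
\sigma_\delta(x):=\sqrt{x\min\{x,\ln(1/\delta)\}},\qquad \sigma_0(x):=x.
\]
The function $\sigma_\delta(x)$ is nondecreasing, $\sigma_\delta(x)/x$ is nonincreasing, and $\sigma_\delta(x)\ge\sqrt x$ for $x\ge1$. We do not optimize constants.

\subsection{Dynamic Regret and Comparator Memory}

An oblivious adversary fixes the losses in advance. For an online algorithm $\cA$ that knows $\cC$, let
\[
\DR_\cA(\cC):=\sup_{\ell_{1:T}}\Big(\E\sum_{t=1}^T\ell_t(J_t)-\min_{j_{1:T}\in\cC}\sum_{t=1}^T\ell_t(j_t)\Big).
\]

\begin{definition}[Description length and memory]\label{def:class}
Consider a directed graph with $T$ layers, whose edges go from each layer to the next and whose vertices are labeled by experts. Suppose each layer has at most $e^m$ vertices and there are at most $e^d$ paths from the first layer to the last. The set of label sequences of these paths is called a $(d,m)$-class.
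\end{definition}

Disjoint paths show that every $\cC$ is a $(d,d)$-class with $d=\ln|\cC|$. For the class $\cC(T,S)$ of sequences with at most $S$ switches, a vertex records the current expert and the number of switches so far. This gives $d\le(S+1)\ln(NT)$ and $m=\ln(N(S+1))$.

\subsection{Differential Privacy}

\begin{definition}
An algorithm is $(\eps,\delta)$-differentially private if, for any two loss sequences that differ in one round, the laws $P,P'$ of $J_{1:T}$ satisfy $P(E)\le e^\eps P'(E)+\delta$ for every event $E$. It is adaptively private if this also holds when each loss is a function of the earlier plays, and the two adversaries use different functions in only one round.
\end{definition}

Our lower bounds assume only the first notion, and our algorithms satisfy the second. We use three standard tools.

\begin{lemma}[Group privacy~\cite{DR14}]\label{lem:group}
If two inputs to an $(\eps,\delta)$-private mechanism differ in $\nu$ entries, then $P(E)\le e^{\nu\eps}P'(E)+\nu e^{\nu\eps}\delta$ for every event $E$.
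\end{lemma}

\begin{lemma}[Advanced composition~\cite{DRV10}]\label{lem:comp}
Let $P,P'$ be laws of a sequence of $R$ outputs. Suppose the conditional log-likelihood ratio of each output, given the earlier ones, lies in $[-\eps_0,\eps_0]$. With $P$-probability at least $1-\delta$, the total log-likelihood ratio is at most $\eps_0\sqrt{2R\ln(1/\delta)}+R\eps_0(e^{\eps_0}-1)$.
\end{lemma}

\begin{lemma}[Tree mechanism~\cite{DNPR10,CSS11}, padded as in~\cite{AS17}]\label{lem:tree}
For a stream of at most $T$ vectors $g_t$ in a unit cube of constant dimension, adding Laplace noise to dyadic block sums yields online estimates $\sum_{\tau\le t}g_\tau+\zeta_t$, $t\ge0$, with the following properties. Changing one $g_t$ changes the log-density of the noisy block sums by at most $\eps/8$. The errors $\zeta_t$ do not depend on the data and are identically distributed. Each satisfies $\|\zeta_t\|_\infty=O(\ln^2T/\eps)$ with probability at least $1-T^{-2}$.
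\end{lemma}

\section{Lower Bounds from Locally Decodable Codes}

The following theorem is our main result.

\begin{theorem}[Lower bound for comparators with memory]\label{thm:lower}
There is an absolute constant $c>0$, and for every $\gamma\in(0,1)$ a constant $C$, such that the following holds. Let $C\le m\le d\le T$ and $\ln N\ge(\ln m)^C$, and put $\bar d=d/(\ln m)^C$. There is a $(d,m)$-class $\cC\subseteq[N]^T$ such that, for all $\eps\le1$ and $\delta\le T^{-2}$, every $(\eps,\delta)$-differentially private algorithm $\cA$ has
\[
\DR_\cA(\cC)\ge c\min\Big\{T,\ \frac{\bar d}{\eps}\,\sigma_\delta\big(\min\{m^{1-\gamma},\,T/\bar d\}\big)\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:sep}
Fix $\mu\in(1/2,1)$, let $T$ be large, and put $d=T^\mu$. There is a class with $\ln|\cC|\le d$ and $\ln N=\polylog T$ on which, for every $\eps\le1$:
\begin{enumerate}
\item every $(\eps,0)$-private algorithm has regret $\Omega(T)$;
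\item every $(\eps,T^{-2})$-private algorithm has regret $\Omega\big(\min\{T,\sqrt{dT}/(\eps\polylog T)\}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $m=d$ and choose $\gamma$ with $\mu(1-\gamma)>1-\mu$. Then $T/\bar d\le m^{1-\gamma}$ for large $T$. Now use $\sigma_0(x)=x$ and $\sigma_\delta(x)\ge\sqrt x$.
\end{proof}

Bound~\eqref{eq:hope} also fails when $N=T$. Taking $d=m=\exp((\ln T)^{1/C})$ and $\eps=\sqrt{d/T}$ gives a lower bound that exceeds $\sqrt{dT}+d/\eps$ by a factor $\exp((\ln T)^{\Omega(1)})$.

\subsection{The Hard Instance}

The instance consists of independent copies of one gadget. The gadget has positive integer parameters $b,v,r,B,n$ with $r\le v^{bv}$, and a parameter $\rho\in(0,1]$.

\paragraph{Tables.}
Let $q$ be the least power of two with $q\ge4v^{b+1}$, let $\F$ be the field of size $q$, and put $w=q^v$. The $w$ points of $\F^v$ are called \emph{cells}. Let $\K$ be the extension of $\F$ of size $w^q$. An \emph{entry} is an element of $\Sigma=\K\times[2^{103}]$, and its two components are its \emph{value} and its \emph{name}. A \emph{table} is any map $\F^v\to\Sigma$.

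\paragraph{Rounds, experts and comparators.}
Fix $\mathbb H\subseteq\F$ of size $v^b$ and distinct cells $x_1,\dots,x_r\in\mathbb H^v$. There are $r$ stages. Stage $k$ contains one block of $B$ rounds for each line through $x_k$. We fix a direction $y$ for the line and call the $q-1$ cells $x_k+\alpha y$, $\alpha\ne0$, the \emph{scope} of the block. The scopes within a stage are disjoint, and the gadget lasts
\[
T_0=rB\,\frac{w-1}{q-1}
\]
rounds. An expert is an element of $\Sigma^{\F\setminus\{0\}}$, which we read as an assignment of entries to the current scope. Each table defines a comparator, which plays the restriction of that table to the current scope.

\paragraph{Sources.}
A \emph{source} is drawn as follows. Take $\theta(j)\sim\mathrm{Beta}(1,100)$ independently for $j\in\Sigma$. Given $\theta$, take rows $X_1,\dots,X_n\in\{0,1\}^\Sigma$ with independent coordinates $X_i(j)\sim\mathrm{Bernoulli}(\theta(j))$. Let $\bar X$ be the average row. A \emph{sample} from the source is a uniformly random row with probability $\rho$, and the zero vector otherwise. Its mean is $\rho\bar X$.

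\paragraph{Losses.}
Draw $z_1,\dots,z_r\in\K$ independently and uniformly, and draw an independent source $X^x$ for every cell $x$. An expert is \emph{valid} in stage $k$ if its values agree with a polynomial in $\K[\alpha]$ that has degree less than $q/4$ and equals $z_k$ at $\alpha=0$. In round $t$, draw a fresh sample $Y_t^x$ from $X^x$ for each cell $x$ in the scope. An expert $J$, which assigns the entry $J(x)$ to $x$, has gain
\[
\mathbf 1\{J\text{ is valid}\}\cdot\frac1{q-1}\sum_{x\text{ in the scope}}Y_t^x(J(x)).
\]
Its loss is one minus its gain. None of these draws depends on the learner, so the adversary is oblivious.

\subsection{Proof of the Lower Bound}

Put $r_0=1200^2$. The proof uses two lemmas. The first says that a private mechanism cannot find many good entries of one source.

\begin{lemma}\label{lem:select}
Let $M\ge r\ge r_0$, $\delta\le M^{-2}$ and $\rho M\le\sigma_\delta(r)/(r_0\eps)$. There is a choice of $n$, depending only on $r$ and $\delta$, with the following property. If an $(\eps,\delta)$-private mechanism maps $M$ independent samples from a source to a set $U\subseteq\Sigma$ with $|U|\le r$, then
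\[
\E\sum_{j\in U}\bar X(j)\le r/50.
\]
\end{lemma}

The second shows that this limitation causes regret, because a valid play consists mostly of entries that have not been used before.

\begin{lemma}\label{lem:gadget}
Suppose $w\ge100$ and the hypotheses of Lemma~\ref{lem:select} hold with $M=rB$. With $n$ as in that lemma, every $(\eps,\delta)$-private algorithm has expected regret at least $\rho T_0/5$ on the gadget.
\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=\lceil1/\gamma\rceil$, and let $d_0=w\ln|\Sigma|$ be the logarithm of the number of tables. As $v\to\infty$ we have $\ln d_0=(1+o(1))(b+1)v\ln v$. Choose the largest $v$ with $d_0\le m$. Then $v^{bv}=m^{b/(b+1)-o(1)}$, which is at least $m^{1-\gamma}$ for large $m$. Also $v\le\ln w\le\ln m$, so $q\le8(\ln m)^{b+1}$ and $\ln|\Sigma|=O(q\ln m)$. For large enough $C$ we therefore have
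\[
2q\ln|\Sigma|\le(\ln m)^C .
\]
In particular, the gadget uses at most $N$ experts. Any further experts are declared invalid and assign no entries.

We concatenate $\lfloor d/d_0\rfloor$ copies of the gadget. Let
\[
P=\Big\lfloor\frac d{d_0}\Big\rfloor\frac{w-1}{q-1},\qquad
r=\Big\lfloor\min\Big\{m^{1-\gamma},\frac TP\Big\}\Big\rfloor,\qquad
B=\Big\lfloor\frac T{rP}\Big\rfloor.
\]
We have $\bar d\le d/(2q\ln|\Sigma|)\le P\le d/\ln|\Sigma|$. Hence $r\ge r_0$ for large $m$. Moreover $B\ge1$, and the total length $rBP$ lies in $[T/2,T]$. In the remaining rounds all losses are zero and all comparators play one fixed expert.

A comparator chooses one table for each copy. A layered graph that stores the current table has width $e^{d_0}\le e^m$ and at most $e^d$ paths. So this is a $(d,m)$-class, and it does not depend on $\eps$ or $\delta$.

Set $\rho=\min\{1,\sigma_\delta(r)/(r_0\eps rB)\}$ and draw the losses of the copies independently. On any one copy, $\cA$ is a private online algorithm, with the earlier copies regarded as its internal randomness. Lemma~\ref{lem:gadget} applies to each copy, so the expected regret is at least
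\[
\frac{\rho\, rBP}5\ge\frac15\min\Big\{\frac T2,\frac{P\sigma_\delta(r)}{r_0\eps}\Big\}.
\]
Removing the floor in $r$ costs at most a factor of two. The function $P\mapsto P\sigma_\delta(\min\{m^{1-\gamma},T/P\})$ is nondecreasing, so we may replace $P$ by $\bar d$. Finally, some fixed loss sequence has regret at least the average.
\end{proof}

We now prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
\emph{The comparator.} By interpolation on $\mathbb H^v$, there is a polynomial $f$ over $\K$, with individual degrees below $v^b$, such that $f(x_k)=z_k$ for all $k$. Its total degree is less than $v^{b+1}\le q/4$. Restricting $f$ to lines shows that a table with values $f(x)$ is valid in every round, whatever its names are.

In cell $x$, choose the name that maximizes $\bar X^x(f(x),\cdot)$. For a fixed entry $j$ we have $\PP(\theta(j)\ge1/2)=2^{-100}$. On that event, $\bar X(j)\ge1/2$ with conditional probability at least $1/2$. The sources are independent of $f$, and different entries are independent. So the best of the $2^{103}$ names has $\bar X^x\ge1/2$ with probability at least $1-e^{-4}$. This table does not depend on which rows are sampled, and its expected gain is therefore at least $0.49\rho T_0$.

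\emph{The learner.} Choose one round of each block uniformly and independently of everything else. Call the expert played in that round the \emph{representative} of the block. The samples of round $t$ are drawn after $J_t$ is chosen. Hence the learner's expected gain is
\begin{equation}\label{eq:gain}
\frac{\rho B}{q-1}\ \E\sum_{\text{representatives }J}\mathbf 1\{J\text{ is valid}\}\sum_{x\text{ in its scope}}\bar X^x(J(x)).
\end{equation}
In stage $k$, call a pair (cell, entry) \emph{old} if a representative of an earlier stage assigned that entry to that cell, and \emph{new} otherwise. We bound the two kinds of terms separately.

\emph{Old pairs.} Fix a block of stage $k$. There are at most $qr\le w^2$ old pairs whose cell lies in its scope. The earlier losses do not involve $z_k$, so these pairs are independent of $z_k$. Suppose the representative is valid and uses at least $q/4$ old pairs. Those pairs determine its polynomial, and hence determine $z_k$. Thus $z_k$ lies in a set of size at most $(w^2)^{q/4}$ that depends only on the old pairs. Since $|\K|=w^q$, this has probability at most $w^{-q/2}\le1/w$. Otherwise the representative is invalid, or at most a quarter of its pairs are old. Old pairs therefore contribute at most $\rho T_0(1/4+1/w)$ to~\eqref{eq:gain}.

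\emph{New pairs.} Let $U_x$ be the set of entries that representatives assign to $x$. The cell $x$ lies in at most one scope per stage. So $|U_x|\le r$, and at most $rB$ samples from $X^x$ are used. Changing one of these samples changes at most one loss vector. Hence $U_x$ is an $(\eps,\delta)$-private function of these samples, with all other random choices treated as internal randomness. Each element of $U_x$ is new exactly once. By Lemma~\ref{lem:select}, new pairs contribute at most
\[
\frac{\rho B}{q-1}\sum_x\E\sum_{j\in U_x}\bar X^x(j)\le\frac{\rho B}{q-1}\cdot\frac{wr}{50}=\frac{\rho T_0}{50}\cdot\frac w{w-1}.
\]
For $w\ge100$ the two contributions total at most $0.29\rho T_0$. Subtracting this from $0.49\rho T_0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $\kappa=\min\{r/r_0,\frac18\ln(1/\delta)\}$ and $n=\lceil\sqrt{r/(r_0\kappa)}\rceil$. The hypotheses give
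\[
\kappa\ge1,\qquad n\le2\sqrt{r/(r_0\kappa)},\qquad n\kappa\ge\sigma_\delta(r)/r_0\ge\eps\rho M.
\]
Define $Z_i=\sum_{j\in U}(X_i(j)-\theta(j))$. We claim that $\E Z_i\le3\sqrt{r\kappa}$.

Condition on $\theta$, on the other rows, and on which row, if any, each sample uses. Let $\nu$ be the number of samples that use row $i$. Let $U'$ be the output when these samples are replaced by zero vectors, and define $Z_i'$ with $U'$ in place of $U$. Since $U'$ is independent of $X_i$, Hoeffding's inequality gives $\PP(Z_i'>z)\le e^{-2z^2/r}$. Apply Lemma~\ref{lem:group} for each value of $X_i$ and average. This gives
\[
\PP(Z_i>z)\le\min\{1,e^{\eps\nu-2z^2/r}\}+Me^{\eps\nu}\delta.
\]
Integrating over $0\le z\le r$ bounds the conditional mean of $Z_i$ by
\[
\sqrt{r\eps\nu/2}+\sqrt{\pi r/8}+rMe^{\eps\nu}\delta.
\]
Now $\nu$ is binomial and $\eps\E\nu=\eps\rho M/n\le\kappa$. Hence $\E e^{\eps\nu}\le\exp((e^\eps-1)\E\nu)\le e^{2\kappa}$. If $\delta>0$, then $e^{2\kappa}\le\delta^{-1/4}$, so the last term has mean at most $rM\delta^{3/4}\le\sqrt r$. If $\delta=0$, that term vanishes. Jensen's inequality for the first term completes the claim.

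Given the rows, $U$ is independent of $\theta$, and the posterior mean of $\theta(j)$ is $(1+n\bar X(j))/(101+n)$. Therefore
\[
\frac1n\sum_{i=1}^n\E Z_i=\E\sum_{j\in U}\frac{101\bar X(j)-1}{101+n}.
\]
Rearranging and using the claim,
\[
\E\sum_{j\in U}\bar X(j)\le\frac r{101}+2n\cdot3\sqrt{r\kappa}\le\frac r{101}+\frac{12r}{\sqrt{r_0}}\le\frac r{50}.\qedhere
\]
\end{proof}

\section{A Pool-based Algorithm for Switching Comparators}\label{sec:pool}

To match Theorem~\ref{thm:lower}, we will reduce a $(d,m)$-class to $d/m$ switches among $e^{O(m)}$ experts. Every extra factor of $\ln N$ in a switching bound would then cost a factor of $m$. This section proves a switching bound with the exponent that the reduction needs.

\subsection{The Algorithm}

Put $L=\ln(NT)$, $\xi=1/100$, $A=10^4$ and $\lambda=2\ln T/\xi$. Let $k_0$ be a large absolute constant, and put $K=\lfloor e^\xi Ak_0\rfloor$. The algorithm has a rate $\eta\le\xi$ and runs in phases.

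A phase that starts in round $s$ draws an \emph{anchor} $a$ from a distribution $p$ on $[N]$. The lead of expert $j$ over the anchor, and its largest rise so far, are
\[
u_t(j)=\eta\sum_{\tau=s}^t(\ell_\tau(a)-\ell_\tau(j)),\qquad
V_t(j)=\max_{s-1\le\tau\le\tau'\le t}\big(u_{\tau'}(j)-u_\tau(j)\big).
\]
As a smooth substitute for $e^{2V_t(j)}$, we use $H_{s-1}(j)=0$ and
\[
H_t(j)=\Big(1+\sum_{s-1\le\tau<\tau'\le t}e^{\lambda(u_{\tau'}(j)-u_\tau(j))}\Big)^{2/\lambda}\qquad(t\ge s).
\]
There are at most $T^2$ terms in the parentheses, and $V_t\le V_{t-1}+\eta$. Thus, for $t\ge s$,
\begin{equation}\label{eq:H}
e^{2V_t(j)}\le H_t(j)\le e^{2V_t(j)+2\xi},\qquad H_t(j)\le e^{4\xi}\max\{1,H_{t-1}(j)\}.
\end{equation}

Experts enter the pool by drawing \emph{tickets}, as described in Algorithm~\ref{alg}. Let $s'$ be the last round of the phase. The \emph{surplus} $G$ of the phase is the maximum of $u_{\tau'}(j)-u_\tau(j)$ over kept tickets $(t,j)$ and times $t\le\tau\le\tau'\le s'$. It is zero if no ticket is kept. So $G/\eta$ is the most one can save by leaving the anchor for a single interval.

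For phase $i$, write $u^{(i)}=u_{s'}$ and let $G_i$ be its surplus. Put $L_0=\ln(20NT^2)$ and $R=\lceil40L_0\rceil$. Phase $i$ uses the distribution $p_i=\omega_i/W_i$, where
\begin{equation}\label{eq:w}
\omega_i(j)=\sum_{i'=\max\{1,i-R\}}^{i}\exp\Big(\sum_{l=i'}^{i-1}\big(u^{(l)}(j)-G_l+\tfrac1{20}\big)\Big),\qquad W_i=\sum_j\omega_i(j).
\end{equation}

\begin{algorithm}
\caption{Pool-based private tracking}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Rate $\eta$, privacy parameter $\eps$
\FOR{phases $i=1,2,\dots$, each starting in the first unplayed round $s$}
\STATE Set $p=p_i$. Draw $a\sim p$ and a secret scale $Z\sim\mathrm{Gamma}(k_0,1)$
\STATE Put $a$ in slots $0,\dots,K$ and start a new slot learner (Lemma~\ref{lem:slots})
\FOR{$t=s,s+1,\dots$}
\STATE Play the expert in the slot chosen by the slot learner. Observe $\ell_t$. Halt if $t=T$
\STATE For each $j$, draw $\mathrm{Poisson}\big(Zp(j)(H_t(j)-H_{t-1}(j))\big)$ tickets $(t,j)$
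\IF{the phase has now drawn more than $K$ tickets}
\STATE Discard the tickets of round $t$, \emph{close} the phase, and go to the next phase
\ELSE
\STATE Keep each new ticket $(t,j)$, and put $j$ in a slot among $1,\dots,K$ not yet reassigned
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for switching comparators]\label{thm:switch}
Let $c>0$ be a sufficiently small absolute constant, and let $\eta=\min\{\sqrt{(S+1)L/T},\,c\eps/(\sigma_\delta(L)+\ln^2T)\}$. Algorithm~\ref{alg} is adaptively $(\eps,\delta)$-private, runs in time polynomial in $N$ and $T$, and has
\[
\DR_\cA(\cC(T,S))=O\Big(\sqrt{(S+1)TL}+\frac{(S+1)L}\eps\big(\sigma_\delta(L)+\ln^2T\big)\Big).
\]
\end{theorem}

\subsection{Analysis}

The proof uses three lemmas. The first shows that a phase which closes earns enough surplus to shrink the total weight.

\begin{lemma}\label{lem:progress}
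For fixed losses and any $s$ and $p$,
\[
\E\Big[\mathbf 1\{\text{the phase closes}\}\sum_jp(j)e^{u_{s'}(j)-G}\Big]\le0.9.
\]
\end{lemma}

The second controls the privacy of the \emph{record} of a phase, which consists of its kept tickets and its last round.

\begin{lemma}\label{lem:tickets}
Fix the anchor. If every intensity $p(j)(H_t(j)-H_{t-1}(j))$ changes by a factor in $[e^{-\chi},e^{\chi}]$, then the log-probability of each record changes by at most $(k_0+2K+2)\chi$. Changing one loss vector within the phase has this effect with $\chi=4\lambda\eta$.
\end{lemma}

The third lets us collect the surplus. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:slots}
Suppose $\eta\le c\eps/\ln^2T$. There is a learner over $K+1$ slots that reads the losses only through two copies of the mechanism in Lemma~\ref{lem:tree} and has the following guarantee. On any fixed sequence of $n\le T$ loss vectors, its expected regret against any sequence of slots with at most two switches is at most $1/(40\eta)+O(\eta n)+2n/T$. It does not need to know $n$.
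\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
\emph{Privacy.} Reveal the anchors, the records, the noisy sums and the plays. Given this transcript, two neighboring adversaries produce loss sequences that differ in a single round. We compare the likelihoods of the transcript phase by phase.

Phases before that round contribute nothing to the log-ratio. The phase containing it contributes at most $\eps/4+O(\lambda\eta)\le\eps/2$, by Lemmas~\ref{lem:tree} and~\ref{lem:tickets}. For that phase, $u^{(i)}(j)$ and $G_i$ each change by at most $2\eta$. By~\eqref{eq:w}, $\ln p(j)$ changes by at most $8\eta$ in each of the next $R$ phases, and is unchanged afterwards. By Lemma~\ref{lem:tickets}, each of these $R$ phases has conditional log-ratio at most $\eps_0=O(\eta)$ in absolute value.

If $\ln(1/\delta)\ge L$, their sum is at most $R\eps_0\le\eps/2$. Otherwise, Lemma~\ref{lem:comp} bounds it by $O(\eta\sqrt{L\ln(1/\delta)}+L\eta^2)\le\eps/2$ with probability at least $1-\delta$. This proves privacy.

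\emph{Regret.} Fix the losses, and set $W_i=0$ if phase $i$ does not occur. By~\eqref{eq:w},
\[
\omega_{i+1}(j)\le1+\omega_i(j)e^{u^{(i)}(j)-G_i+1/20}.
\]
Lemma~\ref{lem:progress} then gives $\E W_{i+1}\le N+0.95\,\E W_i$, so $\E W_i\le20N$. Inequality~\eqref{eq:Q} below shows that $\sum_jp(j)H_{s'}(j)$ has mean $O(1)$ in every phase. By Markov's inequality, with probability at least $1-2/T$ all phases satisfy
\[
W_i\le20NT^2\qquad\text{and}\qquad\sum_jp_i(j)H_{s'}(j)=O(T^2).
\]
On this event we have two bounds for every expert $j$.

First, $p_i(j)\ge1/W_i$, so~\eqref{eq:H} gives $V_{s'}(j)=O(L)$ in every phase.

Second, by~\eqref{eq:w}, the sum of $u^{(l)}(j)-G_l+1/20$ over at most $R$ consecutive closed phases is at most $L_0$. Over any $n$ consecutive closed phases it is therefore at most $\lceil n/R\rceil L_0\le L_0+n/40$. Equivalently,
\begin{equation}\label{eq:run}
\sum_l\big(u^{(l)}(j)-G_l+\tfrac1{40}\big)\le L_0.
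\end{equation}

Fix $j^\star_{1:T}\in\cC(T,S)$. Let $I_i$ be the set of rounds of phase $i$, let $a_i$ be its anchor, and define
\[
\Delta=\sum_i\Big(\eta\sum_{t\in I_i}\big(\ell_t(a_i)-\ell_t(j_t^\star)\big)-G_i+\tfrac1{40}\Big).
\]
For each constant segment of $j^\star$, apply~\eqref{eq:run} to the closed phases contained in it. At most $S+1$ phases remain. They split into at most $2S+1$ intervals on which $j^\star$ is constant, and the first bound applies to each interval. Hence $\Delta=O((S+1)L)$ on the event above. Since $\Delta\le T$ always, $\E\Delta=O((S+1)L)$.

The phases and the contents of the slots do not depend on the slot learners' randomness, so we may condition on them. In phase $i$, some sequence of slots with at most two switches has loss $\sum_{t\in I_i}\ell_t(a_i)-G_i/\eta$. Summing Lemma~\ref{lem:slots} over the phases bounds the expected regret by $\E\Delta/\eta+O(\eta T)+2$. The choice of $\eta$ gives the theorem.
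\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
For the analysis, continue to draw tickets after the phase ends. Given $a$, the numbers $\Lambda_t=\sum_jp(j)H_t(j)$ are deterministic. The total number of tickets through round $t$ can be realized as a unit-rate Poisson process evaluated at $Z\Lambda_t$. Let $\Gamma$ be the time of its $(K+1)$st arrival, and put $Q=\Gamma/Z$. The phase closes at the first $t<T$ with $\Lambda_t\ge Q$. By~\eqref{eq:H},
\begin{equation}\label{eq:Q}
\Lambda_{s'}\le e^{4\xi}\max\{1,Q\},\qquad\text{where}\quad\E Q=\frac{K+1}{k_0-1}\le2A.
\end{equation}
The law of $Q$ depends only on $k_0$, and $Q\to e^\xi A$ in probability as $k_0\to\infty$.

\emph{A lower bound on the surplus.} Let $t_1$ be the first round with $\Lambda_{t_1}\ge A$, if there is one. Put $h_j=e^{5\xi}H_{t_1}(j)/A$, which is less than $H_{t_1}(j)$. Call a ticket $(t,j)$ \emph{early} if $H_t(j)\le h_j$. This forces $t<t_1$. By~\eqref{eq:H}, the last $t\ge s-1$ with $H_t(j)\le h_j$ satisfies $H_t(j)\ge e^{-4\xi}h_j-1$. Given $a$ and $Z$, the number of early tickets is therefore Poisson with mean at least
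\[
Z\sum_jp(j)(e^{-4\xi}h_j-1)\ge Z(e^\xi-1)\ge Z\xi.
\]
So there is no early ticket with probability at most $\E e^{-\xi Z}=(1+\xi)^{-k_0}$.

Call the outcome \emph{bad} if $Q\notin[A,e^{2\xi}A]$, or if $t_1$ exists and there is no early ticket. Its probability tends to zero as $k_0\to\infty$, uniformly in all other parameters. We always have $\sum_jp(j)e^{u_{s'}(j)-G}\le\sqrt{\Lambda_{s'}}$. By~\eqref{eq:Q} and Cauchy--Schwarz, bad outcomes contribute at most $0.05$ to the expectation once $k_0$ is large enough.

If the phase closes and the outcome is not bad, then $t_1\le s'$, so an early ticket $(t,j)$ is kept. Split at $t$ the interval that attains $V_{t_1}(j)$. This gives $G\ge V_{t_1}(j)-V_t(j)$. With~\eqref{eq:H} and~\eqref{eq:Q}, we get
\begin{equation}\label{eq:G}
2G\ge\ln A-7\xi,\qquad\Lambda_{s'}\le e^{6\xi}A.
\end{equation}

\emph{An upper bound on the leads.} Say that $j$ \emph{beats} $a$ if the sequence $u_s(j),\dots,u_T(j)$ reaches $[1,\infty)$, and does so before reaching $(-\infty,-1]$. Exchanging $j$ and $a$ negates this sequence, so two experts cannot beat each other. Hence the $p$-mass $\phi$ of the experts that beat $a$ satisfies $\E\phi\le1/2$.

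If $j$ does not beat $a$, then either $u_{s'}(j)<1$ or $u_{s'}(j)\le V_{s'}(j)-1$. For all other $j$ we use $u_{s'}(j)\le V_{s'}(j)$. By Cauchy--Schwarz,
\[
\sum_jp(j)e^{u_{s'}(j)}\le e+\sqrt{\Lambda_{s'}}\sqrt{\phi+e^{-2}(1-\phi)}.
\]
By~\eqref{eq:G} and Jensen's inequality, the outcomes that are not bad contribute at most
\[
e^{6.5\xi}\Big(\frac e{100}+\sqrt{\frac{1+e^{-2}}2}\Big)<0.85.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tickets}]
Given $Z=z$, the probability $F(z)$ of a record is a product of Poisson point probabilities. If the phase closes, there is also one upper-tail probability. The counts in these factors total at most $K+1$.

Multiplying a Poisson mean by $\vartheta\le1$ multiplies the probability of exactly $n$ arrivals by at least $\vartheta^n$. The same holds for the probability of at least $n\ge1$ arrivals, because
\[
\PP(\mathrm{Poisson}(x)\ge n)=\int_0^x\frac{e^{-y}y^{n-1}}{(n-1)!}\,dy.
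\]
So the probability $F'$ under the changed intensities satisfies $F'(e^{-\chi}z)\ge e^{-2\chi(K+1)}F(z)$. The density $f$ of $Z$ satisfies $e^{-\chi}f(e^{-\chi}z)\ge e^{-\chi k_0}f(z)$. Integrating over $z$, and then exchanging the two sets of intensities, proves the first claim.

For the second claim, put $\alpha=2/\lambda\le1$. For $t>s$, write $H_{t-1}(j)=Y^\alpha$ and $H_t(j)=(Y+y)^\alpha$. Changing one loss vector changes each of $\ln Y$ and $\ln y$ by at most $2\lambda\eta$. The claim follows from
\[
H_t(j)-H_{t-1}(j)=\alpha y\int_0^1(Y+xy)^{\alpha-1}\,dx.
\]
For $t=s$ the increment is $H_s(j)$, whose logarithm changes by at most $4\eta$.
\end{proof}

\section{Upper Bounds for Comparators with Memory}

We now refine the meta-expert reduction of~\cite{ARS25}. Our meta-experts are pieces of comparators, each with description length $O(m)$.

\begin{theorem}[Upper bound for comparators with memory]\label{thm:upper}
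Let $\ln T\le m\le d$. For every $(d,m)$-class $\cC$ there is an adaptively $(\eps,\delta)$-private algorithm $\cA$ with
\[
\DR_\cA(\cC)=O\Big(\sqrt{dT}+\frac d\eps\big(\sigma_\delta(m)+\ln^2T\big)\Big).
\]
Given the layered graph, it runs in time polynomial in $e^m$ and $N$.
\end{theorem}

\begin{proof}
Delete the vertices that lie on no path from the first layer to the last. Let $n(x)$ be the number of paths from $x$ to the last layer. Then $1\le n(x)\le e^d$, and $n$ is nonincreasing along every path. A \emph{piece} is a path $x_s,\dots,x_t$ with $n(x_t)\ge e^{-m}n(x_s)$.

For fixed $x_s$ and $t$, the values $n(x_t)$ sum to $n(x_s)$ over all paths from $x_s$ to layer $t$. So at most $e^m$ of these paths are pieces, and there are $N'\le T^2e^{2m}$ pieces in total. Prefixes of pieces are pieces, so depth-first search lists them all within the stated time. Each piece becomes a meta-expert, which plays its labels in rounds $s,\dots,t$ and plays expert $1$ in the other rounds.

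Cut a full path greedily into maximal pieces. From the start of one piece to the start of the next, $n$ drops by a factor greater than $e^m$. Every comparator is therefore reproduced by a sequence of meta-experts with at most $S=\lfloor d/m\rfloor$ switches.

Run Algorithm~\ref{alg} on the meta-experts and follow the one it selects. Each loss vector determines one meta-loss vector, so privacy is inherited. Finally, $\ln(N'T)\le5m$ and $S+1\le2d/m$, and Theorem~\ref{thm:switch} gives the bound.
\end{proof}

Let $\DR^\star$ be the maximum, over $(d,m)$-classes in $[N]^T$, of the optimal regret of an $(\eps,\delta)$-private algorithm.

\begin{corollary}[The price of memory]\label{cor:minimax}
For every $\gamma\in(0,1)$ there is a constant $C$ such that the following holds. Let $\max\{C,\ln T\}\le m\le d\le T$, $\ln N\ge(\ln m)^C$ and $\delta\le T^{-2}$. If $\delta=0$ or $dm\le T$, then
\[
\Omega(\mathcal R/m^\gamma)\le\DR^\star\le O(\mathcal R\ln^2T),\qquad\text{where}\quad
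\mathcal R=\min\Big\{T,\ \sqrt{dT}+\frac{d\,\sigma_\delta(m)}\eps\Big\}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and the trivial bound $T$.

For the privacy term of the lower bound, apply Theorem~\ref{thm:lower} with $\gamma/2$. For large $m$ we have $\bar d\ge d/m^{\gamma/2}$, and $\sigma_\delta(m^{1-\gamma/2})\ge\sigma_\delta(m)/m^{\gamma/2}$. This suffices unless the inner minimum in that theorem is $T/\bar d$. That cannot happen if $dm\le T$, and if it happens with $\delta=0$, the theorem gives $cT$.

For the term $\sqrt{dT}$, split time into $\lfloor d\rfloor$ nearly equal intervals, and let a comparator choose one of two experts on each. This is a $(d,m)$-class. Independent fair-coin losses force regret $\Omega(\sqrt{T/d})$ per interval, even without privacy~\cite{CL06}.
\end{proof}

\section{Discussion}

Without privacy, the size of a comparator class is enough to guarantee regret $O(\sqrt{dT})$. With privacy, the memory of the class matters too, even when the adversary is oblivious and each play has only polylogarithmically many bits. Two regimes remain unresolved.

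\medskip\noindent\textbf{Approximate Privacy with Large Memory.}
When $\delta>0$ and $dm>T$, our bounds need not match. We do not know whether every class admits regret $\sqrt{dT}\polylog(NT/\delta)/\eps$. If so, the second part of Corollary~\ref{cor:sep} is tight.

\medskip\noindent\textbf{Fewer Experts.}
Our polynomial separation uses quasi-polynomially many experts. For $N=T$ we obtain only a gap of $\exp((\ln T)^{\Omega(1)})$. For $N=2$, question~\eqref{eq:hope} is open.

\appendix
\section{Proof of Lemma~\ref{lem:slots}}\label{app}

\paragraph{The learner.}
Let $g_1,g_2,\dots\in[0,1]^{K+1}$ be the slot losses, let $D_t=\sum_{\tau\le t}g_\tau$, and put $\beta=1200\eta$. Two independent tree mechanisms supply $D_t+\zeta_t$ and $D_t+\zeta_t'$. The learner keeps offsets $o_t\in\mathbb R^{K+1}$, starting from $o_0=0$. They forgive part of the loss of slots that have fallen far behind. After round $t$, it computes
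\[
\tilde y=o_{t-1}-\beta(D_t+\zeta_t'),\qquad o_t(i)=o_{t-1}(i)+\big(\max\tilde y-5-\tilde y(i)\big)_+ .
\]
In round $t+1$ it draws a slot from $\Pi(o_t-\beta(D_t+\zeta_t))$, where $\Pi$ is Euclidean projection onto the probability simplex.

\paragraph{Bounded noise.}
For the analysis, clip every noise coordinate to $[-1/\beta,1/\beta]$. For small enough $c$, Lemma~\ref{lem:tree} shows that clipping alters the run with probability at most $2n/T^2$. It thus changes the expected loss by at most $2n/T$. The clipped vectors $\zeta_t$ are still identically distributed and independent of $\zeta'$.

\paragraph{A potential.}
Let $\Phi(y)=\max_x(\langle x,y\rangle-\|x\|_2^2/2)$, where $x$ ranges over the simplex. This function is convex and $1$-smooth, and $\nabla\Phi=\Pi$. Also $\Pi(y)_i=0$ whenever $y(i)\le\max y-1$.

Put $\bar\Phi(y)=\E\,\Phi(y-\beta\zeta_0)$. Then $\bar\Phi$ is $1$-smooth and $\max y-3/2\le\bar\Phi(y)\le\max y+1$. Moreover, $\partial_i\bar\Phi(y)=0$ whenever $y(i)\le\max y-3$.

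Condition on $\zeta'$ and set $y_t=o_t-\beta D_t$. The slot played in round $t$ then has distribution $x_t=\nabla\bar\Phi(y_{t-1})$. The vector $\tilde y$ differs from $y_{t-1}-\beta g_t$ by at most $1$ in each coordinate. So every coordinate raised by the offset update stays at least $3$ below the coordinate that maximizes $\tilde y$, along the whole segment from $y_{t-1}-\beta g_t$ to $y_t$. The update therefore leaves $\bar\Phi$ unchanged, and
\[
\bar\Phi(y_t)=\bar\Phi(y_{t-1}-\beta g_t)\le\bar\Phi(y_{t-1})-\beta\langle x_t,g_t\rangle+\beta^2(K+1)/2.
\]

\paragraph{Regret.}
After the update, any two coordinates of $y_t$ differ by at most $7$. Hence, for any slot $i$, the quantity $\psi_t=\bar\Phi(y_t)-y_t(i)$ lies in $[-3/2,8]$. Since $y_t(i)\ge y_{t-1}(i)-\beta g_t(i)$, we obtain
\[
\beta\big(\langle x_t,g_t\rangle-g_t(i)\big)\le\psi_{t-1}-\psi_t+\beta^2(K+1)/2.
\]
Summing over an interval $I$ bounds the expected regret to slot $i$ on $I$ by $10/\beta+\beta(K+1)|I|/2$. A sequence with at most two switches consists of at most three intervals, and $30/\beta=1/(40\eta)$. Adding the cost of clipping proves the lemma.\qed

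\end{document}
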